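\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\dom}{\preccurlyeq}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Nonlinearities as Sensors]{Nonlinearities as Sensors:\\
Solvability and Accuracy Limits of Ultra-Local Fault Estimation with a Probing Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fault estimators that combine an ultra-local model (a chain of $r$ integrators) with a Lipschitz bound on the plant nonlinearity need at least as many sensors as faults. We show that a probing input of arbitrarily small amplitude turns the nonlinearity into an additional, fault-free sensor. We assume a bounded Lipschitz nominal input and a compact operating region with fault-free motions in its interior. The nonlinearity is smooth, known and nondegenerate in an explicit sense. Nondegeneracy is generic as soon as the input affects the nonlinearity and the nonlinearity affects the output. In this setting, state and fault can be estimated robustly if and only if a linear rank test holds, in which the argument of the nonlinearity is appended to the measurements. If $r$ exceeds a sum $\kappa$ of two relative degrees, then the gain from the $r$-th fault derivative to the fault estimation error can also be made arbitrarily small if and only if the test holds on the whole closed right half-plane. The estimators are finite-dimensional, and no Lipschitz constant enters the tests. For a generic plant with one additive input, one faulty sensor therefore suffices for any number of faults with three bounded derivatives. If there is a process fault and every sensor has its own fault, the threshold $r>\kappa$ is necessary. Finally, under the half-plane test and for $r>\kappa$, we obtain the error bound $O(\eps^\theta)$ for noise of size $\eps$, with an explicit exponent that cannot be improved in general.
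\end{abstract}

\maketitle

\section{Introduction}

Deciding when to service a machine requires the size of each fault as a function of time. A machine can usually fail in more ways than it has sensors, and the sensors themselves drift. The basic questions of fault estimation are therefore which faults can be reconstructed at all, and how accurately. We study both for a linear system in feedback with a known smooth nonlinearity, when a small known signal may be added to the input.

\emph{Existing Literature:} Three lines of work are relevant.

\emph{1)} Observer Design: For linear plants, estimation with unknown inputs is governed by rank conditions on the Rosenbrock matrix \cite{Hautus}. Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw \cite{GMMW} treat Lipschitz plants by appending an ultra-local fault model to the state and solving linear matrix inequalities (LMIs). Related designs appear in \cite{CC,VK}. The LMIs of \cite{GMMW} certify all nonlinearities with a given Lipschitz constant, including zero, so they fail when faults outnumber sensors. That paper names three obstacles. Feasibility has to be checked case by case, and is lost when all sensors are faulty. The accuracy cannot be prescribed. A fault cannot be separated from a disturbance in the same channel. For linear plants, additive and multiplicative faults in one channel are separated by regression in \cite{Ploeg}, under an excitation condition.

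\emph{2)} Observability: Martinelli \cite{M1,M2} gives local rank tests and normal forms for nonlinear systems with known and unknown inputs. These tests account for information that becomes available by varying the known inputs. It is also classical that few measurements generically determine a state or finitely many constant parameters \cite{Aeyels,Sontag}, and that an analytic system has inputs separating all distinguishable states \cite{Sussmann}. Our unknowns are functions of time, and we need uniform error bounds from a single experiment.

\emph{3)} Signal Injection: Auxiliary inputs are a standard tool in fault detection \cite{CN}. Combes et al.\ \cite{Combes} showed that a fast periodic input yields a \emph{virtual measurement}, the derivative of the output map along the input vector field. Besan\c{c}on and \c{T}iclea \cite{BT} immerse a rank-observable system into a state-affine form and apply a high-gain observer, assuming a suitably exciting input. These two papers are the closest in method. We borrow the idea of a virtual measurement from the first and the filter structure of Section~\ref{sec:lie} from the second.

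To our knowledge, these works give neither an exact criterion for robust fault estimation under probing nor its limits of accuracy. Under Assumptions~\ref{as:region} and~\ref{as:nd} below (a compact operating region and a nondegenerate nonlinearity), we prove the following.

\begin{enumerate}[label=(\alph*)]
\item \textbf{\emph{Exact Solvability Conditions:}} Robust estimation is possible exactly when it would be possible with a perfect sensor on the argument of the nonlinearity. For model order $r>\kappa$, the same is true of estimation with an arbitrarily small prescribed gain. Both conditions are linear rank tests. They are necessary for all causal estimators and sufficient for a finite-dimensional one (Theorem~\ref{thm:main}).
\item \textbf{\emph{More Faults than Sensors:}} For a generic plant with an additive input, one faulty sensor suffices for any number of faults with three bounded derivatives (Corollary~\ref{cor:one}). Section~\ref{sec:ex} treats a robot arm with all sensors faulty, and parametric faults that share a channel with a smooth disturbance.
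\item \textbf{\emph{Sharp Model Order and Noise Exponent:}} If there is a process fault and every sensor has its own fault, no estimator is arbitrarily accurate for $r\le\kappa$, even without noise. For $r>\kappa$ and under the rank test, we attain an explicit noise exponent. It is optimal for each such plant that is nondegenerate at first order, and for at least one plant at every higher order (Theorem~\ref{thm:rate}).
\end{enumerate}

Section~\ref{sec:pf} states the problem. Section~\ref{sec:design} constructs the estimator and gives the main theorems. Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or induced norm, and $(v,w)$ is a stacked column. We write $(\rho*v)(t)=\int_0^t\rho(t-s)v(s)\,ds$. A rational matrix is \emph{stable} if its finite poles have negative real parts. Transfer matrices act on signals with zero initial state. The relation $X\lesssim Y$ means $X\le cY$, where $c$ may depend on the fixed problem data but not on the trajectory, the horizon, the noise level or the tuning parameters $\tau_i,\sigma$.

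\section{Problem Formulation}\label{sec:pf}

The plant is
\begin{equation}\label{eq:sys}
\dot x=Ax+B_uu+Sg(z)+B_ff+B_\omega\omega,\qquad
z=Vx+V_ff,\qquad y=Cx+D_ff+\nu,
\end{equation}
with state $x\in\R^n$, known input $u\in\R^l$, measurement $y\in\R^m$ and fault $f\in\R^{n_f}$. The map $g$ is known and $C^\infty$ on $\R^{n_z}$. Its argument $z$ is not measured. The term $V_ff$ admits multiplicative and other parametric faults. The disturbance $\omega$ and the noise $\nu$ are measurable and locally bounded.

\subsection{Augmented Dynamics}
Fix the order $r\ge1$ of the ultra-local model, and let $f^{(r-1)}$ be locally Lipschitz. As in \cite{GMMW}, put $x_a=(x,f,\dot f,\dots,f^{(r-1)})$. Then
\begin{equation}\label{eq:aug}
\dot x_a=A_ax_a+B_au+S_ag(V_ax_a)+E_\omega\omega+E_ff^{(r)},\qquad y=C_ax_a+\nu .
\end{equation}
Here $A_ax_a=(Ax+B_ff,\dot f,\dots,f^{(r-1)},0)$, $V_ax_a=z$ and $C_ax_a=Cx+D_ff$. The matrices $B_a,S_a,E_\omega$ are $B_u,S,B_\omega$ padded with zero rows, and $E_f$ injects into the last block. Let $C_fx_a=f$.

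Fix a compact set $\cK$ and numbers $U,a>0$, where $a$ may be arbitrarily small. A \emph{probe} is a measurable signal $u_p$ with $\|u_p(t)\|\le a$. Given the probe, a trajectory on $[0,T]$ or $[0,\infty)$ is \emph{admissible} if $x_a(t)\in\cK$ throughout and $u=\bar u+u_p$, where the nominal input $\bar u$ is bounded by $U$ and $U$-Lipschitz.

\begin{assum}[\textbf{Operating Region}]\label{as:region}
For each probe there is an admissible trajectory on $[0,\infty)$ with $f=0$, $\omega=0$, $\nu=0$ whose distance from the complement of $\cK$ is bounded below by a positive constant, independent of the probe.
\end{assum}

This holds for small $a$ if the fault-free plant has an exponentially stable equilibrium in the interior of $\cK$ for some constant admissible $\bar u$. It excludes vacuous problems and is used only for necessity and lower bounds.

\subsection{Nondegeneracy}
Let $j,k\ge1$ be the least integers with $VA^{j-1}B_u\ne0$ and $M:=CA^{k-1}S\neq0$, and set
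\[
\kappa:=j+k .
\]
Thus $j$ is the relative degree from $u$ to $z$, and $k$ is that from $g$ to $y$. Let $d_1,\dots,d_l$ be the columns of $VA^{j-1}B_u$. For $i\ge1$ define the stacked vector
\[
\Phi_i(z):=\big(M\,D^ig(z)[d_{\alpha_1},\dots,d_{\alpha_i}]\big)_{1\le\alpha_1,\dots,\alpha_i\le l}.
\]

\begin{assum}[\textbf{Nondegeneracy of Order $q$}]\label{as:nd}
The integers $j,k$ exist, and for some $q\ge1$ and $c>0$,
\[
\|z-z'\|\le c\Big(\|C_a(x_a-x_a')\|+\sum_{i=1}^q\|\Phi_i(z)-\Phi_i(z')\|\Big)
\]
for all $x_a,x_a'\in\cK$, where $z=V_ax_a$ and $z'=V_ax_a'$.
\end{assum}

In words, the output and the local shape of $g$ determine where $g$ is being evaluated. If $j,k$ exist, a scalar function of one variable with $g''\neq0$ everywhere qualifies with $q=1$.

\begin{prop}[\textbf{Genericity}]\label{prop:gen}
Suppose that $j,k$ exist, and let $q=2n_z+1$. For every smooth $g$ and Lebesgue-almost every polynomial map $P$ of degree at most $2q+1$, the map $g+P$ satisfies Assumption~\ref{as:nd} on every compact set. For fixed $\cK$, the assumption persists under $C^{q+1}$-small perturbations of the nonlinearity.
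\end{prop}
\begin{proof}See Appendix~\ref{ap:gen}.\end{proof}

\subsection{Estimation Problem}
A \emph{causal estimator} is any rule that computes $\hat x_a(t)$ and $\hat f(t)$ from $(u,y)$ on $[0,t]$. Put $e=x_a-\hat x_a$ and $e_f=f-\hat f$.

\begin{prob}[\textbf{Fault Reconstruction with a Probe}]\label{prob}
Find a probe, a causal estimator and $c,\lambda>0$ such that the following hold along all admissible trajectories.

\noindent\textbf{1) Stability:}
\begin{equation}\label{eq:P1}
\|e(t)\|\le c\ee^{-\lambda t}+c\int_0^t\ee^{-\lambda(t-s)}\|(f^{(r)},\omega,\nu)(s)\|\,ds .
\end{equation}
\textbf{2) Prescribed Gain $\gamma$:} for a fixed kernel $\rho\ge0$ with $\int_0^\infty\rho\le\gamma$,
\begin{equation}\label{eq:P2}
\|e_f(t)\|\le c\ee^{-\lambda t}+(\rho*\|f^{(r)}\|)(t)+c\int_0^t\ee^{-\lambda(t-s)}\|(\omega,\nu)(s)\|\,ds .
\end{equation}
\end{prob}

Apart from its decaying transient, \eqref{eq:P1} gives finite $\mathcal L_\infty$, $\mathcal L_2$ and $\mathcal L_2$--$\mathcal L_\infty$ gains, the three kinds sought in \cite{GMMW}. Inequality \eqref{eq:P2} bounds every $\mathcal L_p$-gain from $f^{(r)}$ to $e_f$ by $\gamma$.

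The answer will be stated in terms of
\[
\Pi(s):=\begin{bmatrix}sI-A&-B_f\\ C&D_f\\ V&V_f\end{bmatrix},\qquad
G(s):=\begin{bmatrix}C\\V\end{bmatrix}(sI-A)^{-1}B_f+\begin{bmatrix}D_f\\V_f\end{bmatrix},
\]
and the two conditions
\begin{itemize}[leftmargin=4em]
\item[$(R_0)$] $\big(A,\left[\begin{smallmatrix}C\\V\end{smallmatrix}\right]\big)$ is detectable and $\Pi(0)$ has full column rank;
\item[$(R_+)$] $\Pi(s)$ has full column rank whenever $\re s\ge0$.
\end{itemize}
Condition $(R_+)$ implies $(R_0)$. Under $(R_+)$ there is a least integer $\mu\ge0$ such that $\|G(s)v\|\gtrsim|s|^{-\mu}\|v\|$ for all $v$ and all large $|s|$. It is the largest order of a zero of $G$ at infinity.

\section{Fault Estimator Design}\label{sec:design}

The estimator has three parts. The first extracts Lie derivatives from a measured signal. The second applies the first $q$ times, on separated time scales, to obtain $\Phi_1(z),\dots,\Phi_q(z)$ and hence $z$. The third is a linear observer that uses this estimate of $z$ as a measurement.

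We use the following shorthand. Fix $\lambda\in(0,1/4)$. For nonnegative locally bounded signals, $\alpha\dom\sum_ic_i\beta_i$ means that along all admissible trajectories
\[
\alpha(t)\le c_*\ee^{-\lambda t}+\sum_ic_i(\rho_i*\beta_i)(t),
\]
where $\rho_i\geq0$, $\sup_t\ee^{\lambda t}\rho_i(t)<\infty$ and $\int_0^\infty\ee^{\lambda t}\rho_i(t)\,dt\lesssim1$. The constant $c_*$ and the kernels may depend on the tuning parameters, but not on the trajectory. The weighted $\mathcal L_1$ norm is submultiplicative under convolution, so such relations can be substituted into one another. By a Neumann series, a term $c\,\alpha$ on the right can be dropped once $c$ is below a threshold that does not depend on the tuning.

\subsection{Lie Derivative Filter}\label{sec:lie}
Let $L_0$ be differentiation along $A_ax_a+S_ag(V_ax_a)$, and let $L_1,\dots,L_l$ be differentiation along the columns of $B_a$. For a smooth scalar function $h$ and words $w$ over $\{0,\dots,l\}$, set $h_\emptyset=h$ and $h_{iw}=L_ih_w$. With the convention $u_0=1$,
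\begin{equation}\label{eq:tree}
\frac{d}{dt}h_w(x_a)=\sum_{i=0}^lu_ih_{iw}(x_a)+Dh_w(x_a)\big(E_\omega\omega+E_ff^{(r)}\big).
\end{equation}
This is a tree of integrators, which we cut at depth $N:=\max\{r,\kappa+1\}$. On vectors $\zeta=(\zeta_w)_{|w|<N}$ define
\[
\cC\zeta=\zeta_\emptyset,\qquad
(\cA(u)\zeta)_w=\begin{cases}\sum_{i=0}^lu_i\zeta_{iw},&|w|<N-1,\\0,&|w|=N-1.\end{cases}
\]
Let $\psi$ be smooth, compactly supported and equal to $1$ on $\cK$. Put $b_w(x_a,u)=\psi(x_a)\sum_iu_ih_{iw}(x_a)$ for $|w|=N-1$, and $b_w=0$ for shorter words. Given a measurement $y_h$ of $h(x_a)$ and an estimate $\hat x_a$, the filter with time scale $\tau$ is
\begin{equation}\label{eq:lie}
\begin{aligned}
\tau\dot\zeta&=\cA(u)\zeta+\Sigma^{-1}\cC^\top(y_h-\cC\zeta)+\tau^Nb(\hat x_a,u),&\zeta(0)&=0,\\
\tau\dot\Sigma&=-\Sigma-\cA(u)^\top\Sigma-\Sigma\cA(u)+\cC^\top\cC,&\Sigma(0)&=I .
\end{aligned}
\end{equation}
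Its outputs are $\hat h_w=\tau^{-|w|}\zeta_w$. Vector-valued $h$ are treated componentwise. The probe is
\begin{equation}\label{eq:probe}
u_p(t)=\frac aq\sum_{i=1}^qp(t/\tau_i),\qquad 0<\tau_i\le\vartheta\tau_{i+1},\quad\tau_{q+1}:=1 .
\end{equation}

\begin{prop}[\textbf{Universal Probe}]\label{prop:lie}
There are a smooth $1$-periodic $p$ with $\|p\|\le1$, depending only on $l$ and $N$, and a number $\vartheta\in(0,1)$ with the following property. Under \eqref{eq:probe}, for each $\tau\in\{\tau_1,\dots,\tau_q\}$ and each fixed smooth $h$ depending only on $(x,f)$, the matrices $\Sigma$ and $\Sigma^{-1}$ are bounded, and for $|w|<N$,
\[
|\hat h_w-h_w(x_a)|\dom\tau^{-|w|}\big(|y_h-h(x_a)|+\|\omega\|+\tau^r\|f^{(r)}\|+\tau^N\|e\|\big).
\]
\end{prop}
\begin{proof}See Appendix~\ref{ap:lie}.\end{proof}

\subsection{Virtual Sensor}
Set $\kappa_1=\kappa$ and $\kappa_i=j$ for $i\ge2$, and define
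\[
\pi_i:=\prod_{i'=i}^q\tau_{i'}^{-\kappa_{i'}},\qquad
\Delta_r:=\sum_{i=1}^q\pi_i\tau_i^r,\qquad \Delta_N:=\sum_{i=1}^q\pi_i\tau_i^N .
\]
Since $N>\kappa_i$, choosing $\tau_q,\tau_{q-1},\dots,\tau_1$ small, in this order, makes $\Delta_N$ as small as desired while respecting \eqref{eq:probe}. If $r>\kappa$, then $\Delta_r=\Delta_N$.

\begin{prop}[\textbf{The Nonlinearity as a Sensor}]\label{prop:vs}
Under Assumption~\ref{as:nd} and with the probe \eqref{eq:probe}, a cascade of $q$ filters \eqref{eq:lie}, followed by a fixed bounded Lipschitz map, produces a signal $\hat z$ with
\begin{equation}\label{eq:vs}
\|\hat z-z\|\dom\pi_1\|(\omega,\nu)\|+\Delta_r\|f^{(r)}\|+\Delta_N\|e\| .
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{ap:vs}, where the cascade is written out.\end{proof}

\subsection{Fault Estimator and Error Bounds}
Let $\bar C=\left[\begin{smallmatrix}C_a\\V_a\end{smallmatrix}\right]$. Eigenvectors of $A_a$ have the form $(x,0,\dots,0)$ for nonzero eigenvalues and $(x,f,0,\dots,0)$ for the eigenvalue $0$. Hence $(R_0)$ says that $(A_a,\bar C)$ is detectable. Choose $K$ so that $A_K=A_a-K\bar C$ is Hurwitz, and set
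\begin{equation}\label{eq:obs}
\dot{\hat x}_a=A_a\hat x_a+B_au+S_ag(\hat z)+K\iota,\qquad \iota=(y,\hat z)-\bar C\hat x_a,\qquad\hat x_a(0)=0 .
\end{equation}
To prescribe the gain, we correct $C_f\hat x_a$ by a filtered version of $\iota$. Define
\[
H=\bar C(sI-A_K)^{-1}E_f,\qquad H_f=C_f(sI-A_K)^{-1}E_f,\qquad
\Lambda(s)=\Big(1-\frac{s^r}{(s+1)^r}\Big)^{\mu+1}.
\]

\begin{prop}[\textbf{Error Bounds}]\label{prop:err}
Let Assumption~\ref{as:nd} and $(R_0)$ hold. For $\lambda$ small enough and all sufficiently small $\Delta_N$,
\begin{equation}\label{eq:e}
\|e\|\dom(1+\Delta_r)\|f^{(r)}\|+\pi_1\|(\omega,\nu)\| .
\end{equation}
If moreover $(R_+)$ holds and $r>\kappa$, there is a stable rational $J=O(|s|^\mu)$ with $JH=H_f$. For $0<\sigma\le1$, the estimate $\hat f=C_f\hat x_a+\Lambda(\sigma s)J(s)\,\iota$ then satisfies
\begin{equation}\label{eq:ef}
\|e_f\|\dom(\sigma^r+\sigma^{-\mu}\Delta_r)\|f^{(r)}\|+\sigma^{-\mu}\pi_1\|(\omega,\nu)\| .
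\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{ap:err}.\end{proof}

\subsection{Exact Solvability}

\begin{thm}[\textbf{Exact Solvability}]\label{thm:main}
Let Assumptions~\ref{as:region} and~\ref{as:nd} hold.
\begin{enumerate}
\item For any $r\ge1$, part 1) of Problem~\ref{prob} is solvable if and only if $(R_0)$ holds.
\item For $r>\kappa$, parts 1) and 2) are jointly solvable for every $\gamma>0$ if and only if $(R_+)$ holds.
\end{enumerate}
Sufficiency is achieved with a smooth probe and a finite-dimensional filter, and does not use Assumption~\ref{as:region}. Necessity does not use Assumption~\ref{as:nd}.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Relation \eqref{eq:e} gives \eqref{eq:P1}. In \eqref{eq:ef}, choose first $\sigma$ and then $\tau_q,\dots,\tau_1$ to make $\sigma^r+\sigma^{-\mu}\Delta_r$ small. This gives \eqref{eq:P2}.

\emph{Necessity.} Suppose $\Pi(s)(x_0,f_0)=0$ with $(x_0,f_0)\ne0$ and $\re s\ge0$. Put $\xi=(x_0,f_0,sf_0,\dots,s^{r-1}f_0)$. Take the trajectory of Assumption~\ref{as:region} and add $\re(\beta\ee^{s(t-T)}\xi)$ to $x_a$ on $[0,T]$, where $\beta\in\mathbb C$ has a small modulus independent of $T$. This changes neither $z$ nor $y$. We obtain a second admissible trajectory with the same data, hence with the same estimates.

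If $(R_0)$ fails, we can take $f_0=0$ or $s=0$, so $f^{(r)}=0$ on both trajectories. Then \eqref{eq:P1} gives $\|\re(\beta\xi)\|\le2c\ee^{-\lambda T}$ for every $T$ and every phase of $\beta$, which is impossible.

If $(R_0)$ holds and $(R_+)$ fails, then $f_0\ne0$ and $s\ne0$. Choose the phase of $\beta$ to maximize $b_0=\|\re(\beta f_0)\|>0$. The second trajectory has $\|f^{(r)}\|\le|s|^rb_0$ on $[0,T]$, so \eqref{eq:P2} gives $b_0\le2c\ee^{-\lambda T}+\gamma|s|^rb_0$. Hence $\gamma\ge|s|^{-r}$.
\end{proof}

\begin{cor}[\textbf{One Sensor Suffices}]\label{cor:one}
Consider $\dot x=g(x,f)+B_uu$, $y=Cx+D_ff+\nu$ with scalar $u$ and $y$, $B_u\ne0$, $C\ne0$, and arbitrary $n$, $n_f$ and $D_f$. Let $g$ be generic in the sense of Proposition~\ref{prop:gen}. Then Problem~\ref{prob} is solvable for all $r\ge3$, all compact $\cK$ and all $U,a,\gamma>0$.
\end{cor}
\begin{proof}
Take $A=0$, $S=I$, $B_f=0$ and $z=(x,f)$. Then $j=k=1$, and $(R_+)$ holds because $[V\ \ V_f]=I$.
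\end{proof}

\subsection{Optimal Accuracy}
Fix $F>0$. The best achievable error at noise level $\eps$ is
\[
\cE(\eps):=\inf\ \limsup_{T\to\infty}\ \sup\|e_f(T)\| .
\]
The infimum is over all probes and all causal estimators. The supremum is over admissible trajectories on $[0,T]$ with $\omega=0$, $\|f^{(r)}\|\le F$ and $\|\nu\|\le\eps$.

We say that the plant has \emph{full sensor faults} if $f=(f_p,f_s)$ with $\dim f_p\ge1$, and $B_f=[B_p\ \ 0]$, $V_f=[V_p\ \ 0]$, $D_f=[0\ \ I_m]$. Thus there is a process fault, and $y=Cx+f_s+\nu$.

\begin{thm}[\textbf{Model Order and Noise Exponent}]\label{thm:rate}
Let Assumptions~\ref{as:region} and~\ref{as:nd} and condition $(R_+)$ hold. For $r>\kappa$ put
\[
\theta:=\frac{r-\kappa}{r+\mu}\Big(1-\frac jr\Big)^{q-1}.
\]
The following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item If $r>\kappa$, then $\cE(\eps)\lesssim\eps^\theta$, and the filter of Proposition~\ref{prop:err} attains this bound.
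\item Suppose the plant has full sensor faults. If $r\le\kappa$, then $\cE(0)>0$. If $r>\kappa$, then $\cE(\eps)\gtrsim\eps^{(r-\kappa)/(r+\mu)}$. In particular, $\theta$ is the exact exponent when $q=1$.
\item For all $j,k,q\ge1$, $\mu\ge0$ and $r>j+k$, there are a plant and a region $\cK$ satisfying the hypotheses with these indices for which $\cE(\eps)\gtrsim\eps^\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), choose
\begin{equation}\label{eq:tune}
\tau_1^r=\eps,\qquad\delta_i:=\tau_i^{r-\kappa_i},\qquad\tau_{i+1}^r=\delta_i\ \ (i<q),\qquad\sigma^{r+\mu}=\delta_q .
\end{equation}
Then \eqref{eq:probe} holds for small $\eps$, and $\pi_i\tau_i^r=\delta_q$ for every $i$. Hence $\Delta_r=q\delta_q\to0$ and $\pi_1\eps=\delta_q$. By \eqref{eq:ef}, $\cE(\eps)\lesssim\sigma^r=\eps^\theta$. Parts (2) and (3) are proved in Appendix~\ref{ap:low}.
\end{proof}

\begin{rem}[\textbf{Limitations}]
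The design of \cite{GMMW} is global and needs no probe. Ours acts on all input channels and is valid while the probed trajectory stays in $\cK$. The probe is small but may be fast, and the gains from $\omega$ and $\nu$ in \eqref{eq:ef} grow with its frequency. The filter dimension grows exponentially with $N$. We have optimized exponents, not constants. For $q>1$, or without full sensor faults, an individual plant may admit a better exponent than $\theta$.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Robot Arm with All Sensors Faulty}
Take the nominal elastic-joint arm of \cite{GMMW}, with an actuator fault and a fault on each of its two sensors:
\begin{align*}
J_m\ddot q_m+F_m\dot q_m+k_s(q_m-q_l)&=k_\tau u+f_1,&y_1&=q_m+f_2+\nu_1,\\
J_l\ddot q_l+F_l\dot q_l+k_s(q_l-q_m)+k_g\sin q_l&=0,&y_2&=q_l+f_3+\nu_2 .
\end{align*}
All constants are positive. With three faults and two sensors, the LMIs of \cite{GMMW} are infeasible for every $r$.

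Here $z=q_l$, $j=4$, $k=2$ and $\mu=4$. A vector in $\ker\Pi(s)$ has $q_l=0$. The linear part of the link equation then gives $q_m=0$, and so $f=0$. Thus $(R_+)$ holds. The functions $\Phi_1$ and $\Phi_2$ are nonzero multiples of $\cos q_l$ and $\sin q_l$. If $q_l$ is confined to a compact interval of length less than $2\pi$, all three faults can therefore be estimated with any prescribed gain for $r\ge7$. If that interval lies in $(0,\pi)$, we may take $q=1$. Under Assumption~\ref{as:region}, $\cE(\eps)$ is then of exact order $\eps^{(r-6)/(r+4)}$ for $r\ge7$, while $\cE(0)>0$ for $r\le6$.

\subsection{Faults and a Disturbance in One Channel}
Let
\[
\dot x=-x+u+f_0+f_1x+\dots+f_qx^q,\qquad y=x+\nu .
\]
Regard $f_0$ as a disturbance and $f_1,\dots,f_q$ as time-varying parametric faults. With $z=(x,f_1,\dots,f_q)$ we have $j=k=1$. The map $z\mapsto(x,\Phi_1,\dots,\Phi_q)$ is triangular and has a polynomial inverse, and $(R_+)$ holds. So $r=3$ suffices to estimate $f_0,\dots,f_q$ separately, with any prescribed gain. No frequency separation between these signals is needed.

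\section{Conclusion}\label{sec:con}

On a compact operating region, a small probe makes a nondegenerate nonlinearity as informative, for solvability, as a perfect sensor on its argument. The existence of robust ultra-local fault estimators then reduces to linear rank tests, which can hold with many more faults than sensors. The cost appears in the required fault smoothness and in the noise exponent. For plants with full sensor faults we determined the former exactly, and the latter exactly under first-order nondegeneracy.

\appendix

\section{Proof of Proposition~\ref{prop:gen}}\label{ap:gen}
This is the dimension count of embedding theory, as used in \cite{Aeyels,Sontag}. Choose a nonzero row $M_1$ of $M$ and a nonzero direction $d$ among $d_1,\dots,d_l$. Put $\Phi(z)=(\partial_d^iM_1(g+P)(z))_{i=1}^q$.

Let $z\ne z'$, and let $\ell$ be affine with $\ell(z)=1$ and $\ell(z')=0$. Products of $\ell^{q+1}$ with polynomials of degree at most $q$ have zero $q$-jet at $z'$ and arbitrary $q$-jet at $z$. Hence the affine map $P\mapsto\Phi(z)-\Phi(z')$ is onto $\R^q$. For a unit vector $v$, the map $P\mapsto D\Phi(z)v$ is also onto, because the operators $\partial_v\partial_d^i$ are nonzero and homogeneous of distinct orders at most $q+1$.

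The sets $\{(P,z,z'):z\ne z',\ \Phi(z)=\Phi(z')\}$ and $\{(P,z,v):\|v\|=1,\ D\Phi(z)v=0\}$ are therefore manifolds of codimension $q>2n_z$. Their projections to the space of polynomials are null sets. For every other $P$, the map $\Phi$ is an injective immersion, so it is bi-Lipschitz on compact sets. Finally, a $C^{q+1}$-small perturbation changes each $\Phi_i$ by a map with small Lipschitz constant, which can be absorbed in the inequality of Assumption~\ref{as:nd}.\qed

\section{Proof of Proposition~\ref{prop:lie}}\label{ap:lie}
Call an input $v$ on an interval \emph{revealing} if the only solution of $\eta'=\cA(v)\eta$ with $\cC\eta\equiv0$ on that interval is $\eta=0$.

\begin{lem}[\textbf{Uniform Excitation}]\label{lem:pe}
There is a smooth $1$-periodic $p$ with zero mean and $\|p\|\le1$ such that the following holds. For all $\beta,R>0$ there is $\vartheta_1>0$ such that, if $\|v\|\le R$ on $[0,1]$, $\bar v\in\R^l$, $\|\bar v\|\le R$ and
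\[
\sup_{0\le s\le1}\Big\|\int_0^s(v-\bar v-\beta p)\Big\|\le\vartheta_1,
\]
then every solution of $\eta'=\cA(v)\eta$ satisfies $\int_0^1|\cC\eta|^2\ge\vartheta_1\|\eta(1)\|^2$.
\end{lem}

\begin{proof}
Write $\cA(v)=\sum_{i=0}^lv_i\cA_i$ with $v_0=1$. Then $\cC\cA_{i_\ell}\cdots\cA_{i_1}\eta=\eta_{i_1\dots i_\ell}$ for $\ell<N$. Suppose an initial state $\eta$ gives zero output for all piecewise constant inputs. Differentiating with respect to the durations at zero gives $\cC\cA(v^\ell)\cdots\cA(v^1)\eta=0$ for all $v^1,\dots,v^\ell$. The matrices $\cA(v)$ span all the $\cA_i$, so $\eta=0$.

We now use the usual concatenation argument for universal inputs. Take a piecewise constant input, on some finite interval, whose unobservable subspace has least dimension. A nonzero element of that subspace would reach a nonzero final state. Appending an input that detects this state would lower the dimension. Hence the input is revealing.

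Regard $(\eta_w)_{|w|=\ell}$ as an $\ell$-linear form on $\R^{l+1}$. Then $\cA(v)$ inserts $(1,v)$ in the first slot. Composing all slots with an invertible matrix $Q$ is a change of coordinates that fixes $\eta_\emptyset$ and turns insertion of $Q(1,v)$ into insertion of $(1,v)$. Taking $Q$ scalar shows that revealing inputs remain so after rescaling time. Taking $Q(1,v)=(1,\bar v+\beta v)$ shows that they remain so under $v\mapsto\bar v+\beta v$ for $\beta\ne0$.

Rescale the interval to $[0,1]$. The observability Gramian is continuous in the $\mathcal L_1$ norm of the input, so there is a smooth revealing input with compact support in $(0,1)$. Subtract its mean, normalize it and extend it periodically to obtain $p$. Every $\bar v+\beta p$ is revealing on $[0,1]$.

If no $\vartheta_1$ existed, there would be bounded inputs converging weak-$*$ to some $\bar v+\beta p$, and solutions with $\|\eta(1)\|=1$ and $\int_0^1|\cC\eta|^2\to0$. By the Arzel\`a--Ascoli theorem a subsequence of these solutions converges uniformly. The limit is a nonzero solution for the input $\bar v+\beta p$ with zero output, a contradiction.
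\end{proof}

Let $\tau=\tau_i$ and use the time $s=t/\tau$. Between consecutive integers, $\bar u$ and the slower terms of \eqref{eq:probe} vary by $O(\vartheta)$. The faster terms have primitives of size $O(\vartheta)$, because $p$ has zero mean. For small $\vartheta$, Lemma~\ref{lem:pe} thus applies on each such interval, with $\beta=a/q$ and $R=U+a$.

Let $\Xi(s',s)$ be the transition matrix of $\cA(u)$ from $s$ to $s'$. Any product of $N$ matrices $\cA(\cdot)$ vanishes, so $\|\Xi(s',s)\|\lesssim(1+|s-s'|)^{N-1}$. Moreover,
\[
\Sigma(s)=\ee^{-s}\Xi(0,s)^\top\Xi(0,s)+\int_0^s\ee^{s'-s}\,\Xi(s',s)^\top\cC^\top\cC\,\Xi(s',s)\,ds' .
\]
Hence $\|\Sigma\|\lesssim1$. Also $\|\Sigma^{-1}\|\lesssim1$: use the first term for $s\le1$, and Lemma~\ref{lem:pe} on $[\lfloor s\rfloor-1,\lfloor s\rfloor]$ for $s>1$.

Return to the time $t$ and put $\eta_w=\zeta_w-\tau^{|w|}h_w(x_a)$. By \eqref{eq:tree} and \eqref{eq:lie}, $\tau\dot\eta=(\cA(u)-\Sigma^{-1}\cC^\top\cC)\eta+\chi$, where
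\begin{align*}
\chi={}&\Sigma^{-1}\cC^\top(y_h-h(x_a))+\tau^N\big(b(\hat x_a,u)-b(x_a,u)\big)\\
&-\big(\tau^{|w|+1}Dh_w(x_a)(E_\omega\omega+E_ff^{(r)})\big)_w .
\end{align*}
Each Lie derivative introduces at most one further derivative of $f$. Since $h$ depends only on $(x,f)$, we have $Dh_wE_f=0$ for $|w|<r-1$. Therefore
\[
\|\chi\|\lesssim|y_h-h(x_a)|+\|\omega\|+\tau^r\|f^{(r)}\|+\tau^N\|e\| .
\]
The function $W=\eta^\top\Sigma\eta$ satisfies $\tau\dot W=-W-|\cC\eta|^2+2\eta^\top\Sigma\chi$. With the bounds on $\Sigma$, this gives
\[
\|\eta(t)\|\lesssim\ee^{-t/(2\tau)}\|\eta(0)\|+\frac1\tau\int_0^t\ee^{-(t-s)/(2\tau)}\|\chi(s)\|\,ds .
\]
The kernel has weighted integral at most $4$, and $\eta(0)$ is bounded because $x_a(0)\in\cK$. Thus $\|\eta\|\dom\|\chi\|$.\qed

\section{Proof of Proposition~\ref{prop:vs}}\label{ap:vs}
For $v\in\R^n$, let $\partial_v$ be differentiation along $(v,0,\dots,0)$. The commutator $\partial_vL_0-L_0\partial_v$ is differentiation along $(Av+S\,Dg(z)Vv,0,\dots,0)$. If $Vv=0$, it equals $\partial_{Av}$. Let $v_\alpha$ be column $\alpha$ of $A^{j-1}B_u$, so that $Vv_\alpha=d_\alpha$. Since $VA^iB_u=0$ for $i<j-1$, the operator $\partial_{v_\alpha}$ arises from $L_\alpha$ by $j-1$ commutators with $L_0$. It is thus a linear combination, with constant coefficients, of products of $j$ operators $L_i$.

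Since $C_aA_a^iS_a=CA^iS$ vanishes for $i<k-1$, we have $L_0^k(C_ax_a)=C_aA_a^kx_a+Mg(z)$. Consequently,
\begin{equation}\label{eq:br}
\Phi_1(z)=\big(\partial_{v_\alpha}L_0^k(C_ax_a)-CA^kv_\alpha\big)_\alpha,\qquad
\Phi_i(z)=\big(\partial_{v_\alpha}\Phi_{i-1}(V_ax_a)\big)_\alpha\quad(i\ge2).
\end{equation}
The expression for $\Phi_i$ uses words of length $\kappa_i<N$.

Stage $1$ is the filter \eqref{eq:lie} with $\tau=\tau_1$, $h=C_ax_a$ and $y_h=y$. Its output $\hat y=\hat h_\emptyset$ estimates $C_ax_a$. Stage $i\ge2$ has $\tau=\tau_i$, $h=\Phi_{i-1}(V_ax_a)$ and $y_h=\hat\Phi_{i-1}$. At each stage, $\hat\Phi_i$ is obtained from \eqref{eq:br} by replacing every $h_w$ with $\hat h_w$.

All these functions $h$ depend only on $(x,f)$. With $\alpha_0=\|\nu\|$ and $\alpha_i=\|\hat\Phi_i-\Phi_i(z)\|$, Proposition~\ref{prop:lie} gives
\[
\alpha_i\dom\tau_i^{-\kappa_i}\big(\alpha_{i-1}+\|\omega\|+\tau_i^r\|f^{(r)}\|+\tau_i^N\|e\|\big).
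\]
The bound for $i=1$ also holds for $\|\hat y-C_ax_a\|$. Since all $\tau_i\le1$, substitution shows that $\|\hat y-C_ax_a\|$ and $\alpha_1,\dots,\alpha_q$ are each dominated by the right side of \eqref{eq:vs}.

By Assumption~\ref{as:nd}, the assignment $(C_ax_a,\Phi_1(z),\dots,\Phi_q(z))\mapsto z$ is well defined and Lipschitz on the image of $\cK$. Extend it coordinatewise to a globally Lipschitz map and truncate it to obtain a bounded map $\Psi$. Set $\hat z=\Psi(\hat y,\hat\Phi_1,\dots,\hat\Phi_q)$.\qed

\section{Proof of Proposition~\ref{prop:err}}\label{ap:err}
The matrices $\Sigma$ depend only on $u$. The remaining filter equations are globally Lipschitz in their states, since $\hat z$ ranges in a fixed bounded set. So the filter is well posed. From \eqref{eq:aug} and \eqref{eq:obs},
\begin{gather*}
\dot e=A_Ke+E_ff^{(r)}+\chi_1,\qquad\iota=\bar Ce+\chi_2,\\
\chi_2=(\nu,\hat z-z),\qquad\chi_1=S_a(g(z)-g(\hat z))+E_\omega\omega-K\chi_2 .
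\end{gather*}
Thus $\|\chi_1\|+\|\chi_2\|\lesssim\|\hat z-z\|+\|(\omega,\nu)\|$. For $\lambda$ below the decay rate of $A_K$ we get
\[
\|e\|\dom\|f^{(r)}\|+\|\hat z-z\|+\|(\omega,\nu)\| .
\]
Substituting \eqref{eq:vs} and dropping the small term $\Delta_N\|e\|$ proves \eqref{eq:e}.

Now let $(R_+)$ hold and $r>\kappa$. Then $\Delta_N=\Delta_r$, and \eqref{eq:vs} and \eqref{eq:e} give
\begin{equation}\label{eq:z2}
\|\hat z-z\|\dom\Delta_r\|f^{(r)}\|+\pi_1\|(\omega,\nu)\| .
\end{equation}

\emph{Construction of $J$.} We have $\bar C(sI-A_a)^{-1}E_f=s^{-r}G$ and $C_f(sI-A_a)^{-1}E_f=s^{-r}I$. The resolvent identity gives
\[
s^rH=\big(I-\bar C(sI-A_K)^{-1}K\big)G,\qquad s^rH_f=I-C_f(sI-A_K)^{-1}KG .
\]
So the stable matrix $s^rH_f$ is proper, and $\|H(s)v\|\gtrsim|s|^{-r-\mu}\|v\|$ for large $|s|$.

Suppose $H(s)v=0$ with $\re s\ge0$, and put $\xi=(sI-A_K)^{-1}E_fv$. Then $\bar C\xi=0$ and $(sI-A_a)\xi=E_fv$. Hence $\xi=(x_0,f_0,\dots,s^{r-1}f_0)$ with $v=s^rf_0$ and $\Pi(s)(x_0,f_0)=0$. By $(R_+)$, $v=0$.

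The proper real-rational functions form a principal ideal domain, and so do the stable proper ones \cite{Vid}. Over either ring, a matrix of full column normal rank has a Smith form $U_1\left[\begin{smallmatrix}\diag(h_i)\\0\end{smallmatrix}\right]U_2$, with $U_1,U_2$ invertible over the ring. Apply this to $H$ over the stable ring. By the preceding two paragraphs, each $h_i$ has no zero in $\re s\ge0$ and has relative degree at most $r+\mu$. Therefore
\[
J=H_fU_2^{-1}\,[\diag(1/h_i)\ \ 0]\,U_1^{-1}
\]
has the stated properties. It does not depend on the tuning, so we may assume that $\lambda$ was also chosen below its decay rate.

\emph{The bound.} Write $e=(sI-A_K)^{-1}E_ff^{(r)}+e_1$, where $\|e_1\|\dom\|\chi_1\|$. Then
\[
e_f=(1-\Lambda(\sigma s))H_ff^{(r)}+C_fe_1-\Lambda(\sigma s)J\,(\bar Ce_1+\chi_2).
\]
Factor the two filters as
\begin{align*}
(1-\Lambda(\sigma s))H_f&=\sigma^r\cdot\frac{1-\Lambda(\sigma s)}{(\sigma s)^r}\cdot s^rH_f,\\
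\Lambda(\sigma s)J&=\sigma^{-\mu}\cdot(\sigma s+\sigma)^\mu\Lambda(\sigma s)\cdot\frac{J}{(s+1)^\mu}.
\end{align*}
The last factors are fixed, stable and proper. The middle factors are combinations, with bounded coefficients, of fixed stable strictly proper functions of $\sigma s$ with all poles at $\sigma s=-1$. Their impulse responses have weighted $\mathcal L_1$ norms bounded uniformly in $\sigma\le1$. Hence
\[
\|e_f\|\dom\sigma^r\|f^{(r)}\|+\sigma^{-\mu}\big(\|\hat z-z\|+\|(\omega,\nu)\|\big),
\]
and \eqref{eq:z2} yields \eqref{eq:ef}.\qed

\section{Lower Bounds in Theorem~\ref{thm:rate}}\label{ap:low}
Write $\|v\|_r=\max_{0\le i\le r}\operatorname{ess\,sup}\|v^{(i)}\|$ on the interval under consideration.

\begin{lem}[\textbf{Smooth Part plus Small Part}]\label{lem:hide}
Let $0<\tau\le1$, and let $v$ be continuous on $(-\infty,T]$ and zero up to time $t_0$. Suppose that on each interval $[t-\tau,t]$ with $t_0\le t\le T$ there is a function $v^\circ\in W^{r,\infty}$ with $\|v^\circ\|_r\le\beta$ and $\|v-v^\circ\|\le\beta\tau^r$. Then $v=v_1+v_2$, where both terms vanish up to time $t_0$, $\|v_1\|_r\lesssim\beta$ and $\|v_2\|\lesssim\beta\tau^r$.
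\end{lem}
\begin{proof}
Take a smooth $\varphi$ with compact support in $(0,1)$, integral $1$, and vanishing moments of orders $1,\dots,r-1$. Let $v_1(t)=\int\varphi(s)v(t-\tau s)\,ds$. At a given $t$, split $v=v^\circ+(v-v^\circ)$. Put derivatives on $v^\circ$ in the first term and on the kernel in the second. This gives $\|v_1^{(i)}(t)\|\lesssim\beta+\beta\tau^{r-i}$ for $i\le r$. Taylor's formula for $v^\circ$ and the moment conditions give $\|v(t)-v_1(t)\|\lesssim\beta\tau^r$.
\end{proof}

Fix any probe, the fault-free trajectory of Assumption~\ref{as:region}, and $T\ge2$. We construct a second trajectory with the same $u$ and $y$ that departs from the first at $t_0=T-\sigma$, where $\sigma\le1$. The state perturbation, and the fault in the norm $\|\cdot\|_r$, will be $O(\beta)$. The noise will be $O(\beta\eps)$. All constants are independent of $\beta\in(0,1]$, $T$ and the probe. For a fixed small $\beta$, the second trajectory is thus admissible, with $\|f^{(r)}\|\le F$ and $\|\nu\|\le\eps$. Every estimator then errs by at least $\|f(T)\|/2$ on one of the two.

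Along the fault-free trajectory, for $i<j$,
\[
z^{(i)}=VA^ix+\sum_{\ell<i}VA^{i-1-\ell}S\,(g\circ z)^{(\ell)} .
\]
For $i=j$ the term $VA^{j-1}B_uu$ is added. By induction $\|z\|_j\lesssim1$. On any interval of length $\tau\le1$, the Taylor polynomial $z^\circ$ of degree $j-1$ therefore satisfies
\begin{equation}\label{eq:tay}
\|z-z^\circ\|\lesssim\tau^j,\qquad\|z^\circ\|_r\lesssim1 .
\end{equation}

\subsection{Part (2)}
After a cutoff outside a neighborhood of $V_a\cK$, we may assume that all derivatives of $g$ are bounded. Put $G_p=V(sI-A)^{-1}B_p+V_p$ and $G_y=C(sI-A)^{-1}B_p$. Since
\[
G=\begin{bmatrix}0&I\\G_p&0\end{bmatrix}\begin{bmatrix}I&0\\G_y&I\end{bmatrix},
\]
the matrices $G_p$ and $G$ have the same index $\mu$. The Smith form of $G_p$ over the proper rational functions gives a proper vector $v(s)$ with $v(\infty)\ne0$ and $G_pv=O(|s|^{-\mu})$. Let $f_p$ be the response of $v(s)$ to $\beta(t-t_0)_+^r$. For small $\sigma$, on $[0,T]$,
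\[
\|f_p\|_r\lesssim\beta,\qquad\|f_p(T)\|\gtrsim\beta\sigma^r,\qquad\|G_pf_p\|\lesssim\beta\sigma^{r+\mu}.
\]
The state perturbation $\tilde x$ vanishes up to time $t_0$ and solves
\begin{equation}\label{eq:pert}
\dot{\tilde x}=A\tilde x+S\Gamma(z,\tilde z)+B_pf_p,\qquad\tilde z=V\tilde x+V_pf_p,\qquad\Gamma(z,\tilde z):=g(z+\tilde z)-g(z).
\end{equation}
We have $\tilde z=G_pf_p+V(sI-A)^{-1}S\,\Gamma$ and $\|\Gamma\|\lesssim\|\tilde z\|$. Gr\"onwall's inequality gives $\|\tilde z\|\lesssim\beta\sigma^{r+\mu}$ and $\|\tilde x\|\lesssim\beta$.

On an interval of length $\tau$, let $x^\circ$ solve \eqref{eq:pert} with $z$ replaced by $z^\circ$, starting from the same value as $\tilde x$. Since $\Gamma(\cdot,0)=0$, repeated differentiation and \eqref{eq:tay} give $\|x^\circ\|_r\lesssim\beta$. The difference $\xi=\tilde x-x^\circ$ starts at zero and satisfies $\dot\xi=A\xi+S\chi$ with
\[
\|\chi\|\lesssim\|z-z^\circ\|\,\|\tilde z\|+\|\xi\| .
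\]
By Gr\"onwall's inequality, $\|\chi\|\lesssim\beta\sigma^{r+\mu}\tau^j$. Since $\|C\ee^{At}S\|\lesssim t^{k-1}$ on $[0,1]$,
\begin{equation}\label{eq:loc}
\|C\tilde x-Cx^\circ\|\lesssim\beta\sigma^{r+\mu}\tau^\kappa .
\end{equation}

If $r>\kappa$, take $\tau^r=\eps$ and $\sigma^{r+\mu}=\tau^{r-\kappa}$. By \eqref{eq:loc}, Lemma~\ref{lem:hide} splits $C\tilde x=v_1+v_2$. The choice $f_s=-v_1$, $\nu=-v_2$ leaves $y$ unchanged, and $\|f(T)\|\gtrsim\beta\eps^{(r-\kappa)/(r+\mu)}$.

If $r\le\kappa$, fix a small $\sigma$. Lemma~\ref{lem:hide} now applies for every $\tau\le1$. Letting $\tau\to0$ exhibits $C\tilde x$ as a uniform limit of functions with $\|v_1\|_r\lesssim\beta$, so $\|C\tilde x\|_r\lesssim\beta$. Taking $f_s=-C\tilde x$ and $\nu=0$ gives $\cE(0)>0$.\qed

\subsection{Part (3)}
Let $u$ be scalar, $f=(f_0,\dots,f_q)$ and $z=(z_0,\dots,z_{q-1})$. Consider
\begin{gather*}
z_0=(s+1)^{-j}u+(s+1)^{-\mu}f_0,\qquad z_i=f_i\quad(1\le i<q),\\
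y=(s+1)^{-k}g(z)+f_q+\nu,\qquad g(z)=\frac{z_0^{q+1}}{(q+1)!}+\sum_{i=1}^{q-1}z_i\frac{z_0^i}{i!},
\end{gather*}
with each transfer function realized by a chain of first-order lags. Then $A$ is Hurwitz, and $G$ is $\diag((s+1)^{-\mu},1,\dots,1)$ up to a permutation of rows. So $(R_+)$ holds and the indices are $j,k,\mu$. Assumption~\ref{as:region} holds if $\cK$ is a large ball. We have $\Phi_q=z_0$, and for $i<q$ the difference $\Phi_i-z_i$ is a polynomial in $z_0,z_{i+1},\dots,z_{q-1}$. So Assumption~\ref{as:nd} holds.

Use the parameters \eqref{eq:tune}, and from now on let $z_0$ denote the fault-free signal. Take $f_0=\beta(t-t_0)_+^r$ and $\tilde z_0=(s+1)^{-\mu}f_0$. Then $f_0(T)=\beta\eps^\theta$, $\|\tilde z_0\|_r\lesssim\beta$ and $|\tilde z_0|\lesssim\beta\delta_q$. Define
\[
P(v,t)=g\big(v+\tilde z_0(t),f_1(t),\dots,f_{q-1}(t)\big)-g(v,0,\dots,0),\qquad P_i(t)=\partial_v^iP(z_0(t),t).
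\]
The polynomial $P(\cdot,t)$ has degree at most $q$, and $P_q=\tilde z_0$. For $1\le i<q$, the function $\partial_v^iP-f_i$ is a polynomial in $v,\tilde z_0,f_{i+1},\dots,f_{q-1}$ that vanishes when all its arguments other than $v$ do.

We choose $f_{q-1},\dots,f_1$ in turn, vanishing up to time $t_0$, so that $\|f_i\|_r\lesssim\beta$ and $|P_i|\lesssim\beta\delta_i$. Suppose this has been done for all indices above $i$, where $0\le i<q$. Work on an interval of length $\tau=\tau_{i+1}$. For $i<\ell<q$ we have $\delta_{\ell+1}\tau^j\le\delta_{\ell+1}\tau_{\ell+1}^j=\delta_\ell$. Taylor's formula in $v$ and \eqref{eq:tay} then give
\begin{equation}\label{eq:casc}
|P_i(t)-\partial_v^iP(z_0^\circ(t),t)|\lesssim\sum_{\ell=i+1}^q\beta\delta_\ell\tau^{(\ell-i)j}\lesssim\beta\delta_{i+1}\tau^j .
\end{equation}

If $i\ge1$, the right side equals $\beta\tau^r=\beta\delta_i$. The function $t\mapsto\partial_v^iP(z_0^\circ(t),t)-f_i(t)$ does not depend on the choice of $f_i$, and its norm $\|\cdot\|_r$ is $O(\beta)$. Lemma~\ref{lem:hide} splits $P_i-f_i=v_1+v_2$, and $f_i=-v_1$ completes the step.

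If $i=0$, the output perturbation before adding $f_q$ and $\nu$ is $\tilde y=(s+1)^{-k}P_0$. On an interval of length $\tau_1$, replace its input by $P(z_0^\circ(t),t)$, keeping the state at the left endpoint. The new output has norm $\|\cdot\|_r$ of order $\beta$. By \eqref{eq:casc} it differs from $\tilde y$ by $O(\beta\delta_1\tau_1^{j+k})=O(\beta\tau_1^r)$. Lemma~\ref{lem:hide} gives $\tilde y=v_1+v_2$. With $f_q=-v_1$ and $\nu=-v_2$ the measurement is unchanged, $\|\nu\|\lesssim\beta\eps$, and $\|f(T)\|\ge\beta\eps^\theta$.\qed

\end{document}
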